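# Exact Truthfulness without False Corrections from Open-Ended Evidence

Claude

*Autonomous unpublished manuscript*

## 1 Introduction and Problem Setup

A buyer of data often commits to a provider on the strength of a quality claim that can be checked only later, and only statistically. Hu et al. [2026a] propose to act on the claim, test it on $k$ observations, and then correct the provider's payoff. Their test sometimes fails an honest agent, and it tolerates small lies. Balancing the two errors gives dominant-strategy incentive compatibility (DSIC) up to $\mathcal O(\sqrt{\log k/k})$ in parametric models. This leaves a basic question open: can noisy evidence deter every lie without ever taking anything from an honest agent?

We show that it can, provided that evidence keeps arriving and payoffs can be deferred without loss of present value. The principal holds the adjustable payoff in escrow until the evidence supports the report. For i.i.d. evidence from any model, and corrections as strong as those of Hu et al. [2026a], every benchmark that can be recovered approximately can be recovered exactly in this way. The action is unchanged, truthful reporting is dominant, and an honest agent receives its benchmark payoff with probability one.

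The price is delay, and we find its sharp constant in two settings. In regular parametric models where the gain from lying is smooth, the optimal asymptotic bound on the probability of waiting beyond $k$ observations is $\sigma/\sqrt{2\pi k}$, where $\sigma^2$ is a Cramér–Rao variance. For $d$-dimensional Gaussian evidence and Lipschitz gains, the worst-case constant is explicit and of order $d^{1/4}$. In both settings the mean delay must be infinite. In the regular setting, a truncated escrow using $k$ observations on average has errors of the optimal order $1/k$.

Work on verification often takes noiseless evidence or detection probabilities as primitives [Caragiannis et al., 2012, Mylovanov and Zapechelnyuk, 2017, Ball and Kattwinkel, 2025]. Data-driven mechanisms give approximate incentives or expose honest agents to payment risk [Bergemann et al., 2024, Hu et al., 2026a,b]. Deferred pay and sequential monitoring have been studied under moral hazard [Chassang, 2013, Georgiadis and Szentes, 2020]. Our existence proof combines tests of power one and their topological theory [Le Cam and Schwartz, 1960, Robbins, 1970, Genin and Kelly, 2017, Ramdas, 2026] with a random accuracy level, as in Rhee and Glynn [2015]. The delay analysis draws on an identity of Kac [1954] and on square-root boundaries [Breiman, 1967, Shepp, 1967]; Novikov [1996] gives related tail asymptotics for stopped martingales. To our knowledge, the equivalence of approximate and exact recovery and the optimal delay constants are new.

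**Oracle benchmark.** We use the model of Hu et al. [2026a]. Fix an agent and arbitrary reports of the others, and suppress both. The agent's type $\theta=(p,e)$ consists of a private type $p$ and an environmental type $e$. The benchmark acts as if the reported environment were true. A report $\hat\theta=(\hat p,\hat e)$ yields utility $U^*(\hat\theta;\theta)$. The benchmark is individually rational and DSIC in the private type:

$$U^\circ(\theta):=U^*(\theta;\theta)\ge\max\{0,\ U^*((\hat p,e);\theta)\}\qquad\text{for all }\hat p.$$

A report is *active* if it generates evidence. Inactive reports give every type nonpositive utility and are left uncorrected. For an active report, the strongest correction leaves utility $U^-(\hat\theta;\theta)$, so the amount at stake is $\Delta=U^*-U^-$.

**Assumption 1** (Strength of correction)**.** There are constants $0<\kappa<\overline\Delta$ such that $U^\circ(\theta)-U^-(\hat\theta;\theta)\ge\kappa$ and $0\le\Delta(\hat\theta;\theta)\le\overline\Delta$ for all types and active reports. We write $a=\kappa/\overline\Delta$.

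Our arguments treat one report at a time, so these constants may depend on the report.

**Delayed evidence and escrow.** An active report generates i.i.d. observations $X_1,X_2,\dots$ with law $P_e$. This law may depend on all reports, but on true types only through $e$. An *escrow* is a randomized stopping time $\tau\le\infty$ at which the stake is released. The agent's payoff is

$$U^-(\hat\theta;\theta)+\mathbf 1\{\tau<\infty\}\,\Delta(\hat\theta;\theta).\tag{1}$$

For example, a payment may be withheld until $\tau$ and accrue interest at the agent's discount rate. No bonus is paid. An escrow never announces a failure, and this is unavoidable: if $P_e\ll P_{\hat e}$, a rule that can fail type $e$ in finite time can also fail the honest type.

Define the *temptation* to make the report $\hat\theta$ by

$$g(e):=\sup_p\frac{\big[U^*(\hat\theta;(p,e))-U^\circ(p,e)\big]_+}{\Delta(\hat\theta;(p,e))},\qquad 0/0:=0.\tag{2}$$

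Then $g(\hat e)=0$, and Assumption 1 gives $g\le1-a$. We call an escrow *exact* if

$$\mathbb P_{\hat e}(\tau<\infty)=1\qquad\text{and}\qquad\mathbb P_e(\tau=\infty)\ge g(e)\quad\text{for all }e.\tag{3}$$

The first condition says that the honest agent receives $U^\circ$ almost surely. The second says that no type expects more than its own $U^\circ$ from this report. Exactness at every active report is therefore equivalent to DSIC with no false corrections. For a deterministic benchmark, Jensen's inequality extends the guarantee to every increasing concave utility of the payoff.

## 2 Main Results

### 2.1 Exact incentive recovery

We compare escrow with all fixed-sample corrections, including those that pay large bonuses. Say that *approximate recovery* is possible at $\hat\theta$ if, for every $\epsilon>0$, there are a sample size $k$ and a weight $w(X_1,\dots,X_k)\ge0$ with the following property. Under the payoff $U^-+w\Delta$, the type $\hat\theta$ expects at least $U^\circ(\hat\theta)-\epsilon$, and every type $\theta$ expects at most $U^\circ(\theta)+\epsilon$. Lemmas 5 and 6 of Hu et al. [2026a] establish this property for their correction.

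A *statistical neighborhood* of $\hat e$ is a set

$$\Big\{e:\ \max_{l\le r}\big|\mathbb E_ef_l-\mathbb E_{\hat e}f_l\big|<\eta\Big\},\tag{4}$$

where $\eta>0$ and $f_1,\dots,f_r$ are bounded measurable functions of finitely many observations. These sets come from the topology of Le Cam and Schwartz [1960].

**Theorem 1.** *Under Assumption 1, the following are equivalent at every active report.*

*(a) Approximate recovery is possible.*

*(b) An exact escrow exists.*

*(c) For every $\nu>0$, we have $g\le\nu$ on some statistical neighborhood of $\hat e$.*

Condition (c) asks for no rate, parametric structure or two-sided continuity. Section A applies it to discontinuous and nonparametric benchmarks, and characterizes exact escrow when the margin $\kappa$ is absent.

The next result uses the assumptions of Hu et al. [2026a] and treats their verifier as a black box. Their stability assumption bounds the numerator of (2) by $L_B\|e-\hat e\|$ when $\|e-\hat e\|\le r_0$. With Assumption 1, it implies

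$$g(e)\le\min\{\lambda\|e-\hat e\|,\ 1-a\},\qquad\lambda=\max\{L_B/\kappa,\ 1/r_0\}.\tag{5}$$

Their verifier consists of tests $\phi_k\in[0,1]$, here functions of the first $k$ observations, such that

$$\mathbb E_{\hat e}\phi_k\ge1-\alpha_k,\qquad\mathbb E_e\phi_k\le\rho\big(\|e-\hat e\|/s_k\big).\tag{6}$$

Here $\alpha_k\to0$, $0<s_k\to0$, and $\rho$ is nonincreasing with limit zero.

**Proposition 2.** *Under (5) and (6), there is an exact escrow that depends on the benchmark only through $\lambda$ and $a$. This holds even for dependent observations. If also $\alpha_k=\mathcal O(s_k)$ and $\sum_{j\ge0}\rho(2^j)<\infty$, the escrow can be chosen with $\mathbb P_{\hat e}(\tau>k)=\mathcal O(s_k)$.*

Thus the quantity that bounds the incentive error of calibrated correction now bounds only the probability of late payment.

### 2.2 The optimal delay

We measure delay by

$$C(\tau):=\limsup_{k\to\infty}\sqrt k\,\mathbb P_{\hat e}(\tau>k),\qquad C^*:=\inf\{C(\tau):\tau\text{ is exact}\}.$$

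**Assumption 2** (Regular report)**.** The point $\hat e$ is interior to the set of environmental types, a subset of $\mathbb R^d$. The model is dominated and differentiable in quadratic mean at $\hat e$, with nonsingular Fisher information $I$. Every ball around $\hat e$ contains a statistical neighborhood of $\hat e$. For some $\gamma\ne0$,

$$g(\hat e+\delta)=(\gamma^\top\delta)_++o(\|\delta\|).$$

**Theorem 3.** *Under Assumptions 1 and 2,*

$$C^*=\frac{\sigma}{\sqrt{2\pi}},\qquad\text{where }\sigma^2=\gamma^\top I^{-1}\gamma.$$

The lower bound covers all sequential procedures. It implies that every exact escrow has $\mathbb E_{\hat e}\tau=\infty$. The upper bound is approached by waiting for random walks, built from truncated scores, to fall below random levels.

A modular correction knows only a Lipschitz bound such as (5), so it must guard all directions at once. For Gaussian evidence we also solve this problem. With $\zeta\sim N(0,1)$, let

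$$c_d:=\max_{y\ge0}\ \frac{\exp(-y^2/2)\ \mathbb E\big[(y^2+\zeta^2)^{(d-1)/2}\big]}{2^{d/2-1}\,\Gamma(d/2)},\tag{7}$$

and let $z_d$ be the maximizer, which we show is unique.

**Theorem 4.** *Suppose Assumption 1 holds, $P_e=N(e,\mathrm{Id}_d)$, $\hat e$ is interior, and $\lambda>0$. If $g(\hat e+\delta)\le\lambda\|\delta\|+o(\|\delta\|)$, then*

$$C^*\le\lambda c_d,$$

*with equality whenever $g(\hat e+\delta)=\lambda\|\delta\|+o(\|\delta\|)$. Moreover, $c_d\asymp d^{1/4}$.*

For example, $c_1=\sqrt{2/\pi}\approx0.80$ and $c_3\approx0.97$. After a randomized initial step, a near-optimal rule releases the stake when the statistic $k\|\bar X_k-\hat e\|^2$, interpolated between observations, first falls to $z_d^2$. This critical value does not grow with $k$. The factor $d^{1/4}$ is the one familiar from Gaussian signal detection, whereas estimating $e$ incurs a factor $d^{1/2}$.

### 2.3 Finite sampling budgets

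A *terminating verifier* stops at a finite time $N$ and releases the stake on an event $A$ determined by then. Define its error as

$$\max\Big\{\mathbb P_{\hat e}(A^c),\ \sup_e\big[g(e)-\mathbb P_e(A^c)\big]\Big\}.$$

If the error is at most $\epsilon$ at every active report, false corrections have probability at most $\epsilon$ and the mechanism is $2\overline\Delta\epsilon$-DSIC.

**Corollary 5.** *Under Assumptions 1 and 2, the least error subject to $\mathbb E_{\hat e}N\le k$ is $\Theta(1/k)$. This order is attained by truncating an exact escrow after $\mathcal O(k^2)$ observations. If $P_e=N(e,\mathrm{Id}_d)$, every verifier with $N\le k$ has error $\Omega(1/\sqrt{k\log k})$.*

The fixed-sample and sequential bounds of Hu et al. [2026a] have the same order. Corollary 5 shows that, for Gaussian evidence and the same expected number of observations, sequential verification is in fact almost quadratically better.

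## 3 Numerical Illustration

Consider the procurement example of Hu et al. [2026a]. The type lies in $[0,1]^2$, with $p$ the unit cost, and observations are $N(e,1)$. The provider supplies $1-(\hat p+\hat e)/2$ units. The payment is $3/4-\hat e/2-\hat p^2/4$, all of which is at stake. With $\delta=e-\hat e$, the gain from a misreport is $(1-p)\delta/2-(p-\hat p)^2/4$. At the report $(0.8,0.5)$, we therefore have $g=0$ for $\delta\le0$ and

$$g(\hat e+\delta)=(0.1\,\delta+\delta^2/4)/0.34,\qquad0\le\delta\le0.5.$$

At this report the following rule is exact: *pay as soon as the running mean of the observations is at most $\hat e$.*

For the honest provider, Sparre Andersen's theorem for symmetric continuous random walks gives $\mathbb P_{\hat e}(\tau>k)=\binom{2k}{k}4^{-k}$ and $\mathbb E_{\hat e}x^\tau=1-\sqrt{1-x}$ [Feller, 1971, Section XII.7]. Payment comes after one observation with probability $1/2$, and within 32 observations with probability above $0.9$.

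For $\delta>0$, the likelihood ratio at time $\tau$ is at most $\exp(-\delta^2\tau/2)$. Hence

$$\mathbb P_e(\tau=\infty)\ge\sqrt{1-\exp(-\delta^2/2)}.$$

After division by $\delta$, this bound decreases while $g$ increases. It is therefore enough to compare them at $\delta=0.5$, where they are $0.343$ and $0.331$ to three decimals.

## References

I. Ball and D. Kattwinkel. Probabilistic verification in mechanism design. *Theoretical Economics*, 20(4), 2025.

D. Bergemann, M. Bojko, P. Dütting, R. Paes Leme, H. Xu, and S. Zuo. Data-driven mechanism design: Jointly eliciting preferences and information. arXiv:2412.16132, 2024.

L. Breiman. First exit times from a square root boundary. *Fifth Berkeley Symposium*, 1967.

I. Caragiannis, E. Elkind, M. Szegedy, and L. Yu. Mechanism design: From partial to probabilistic verification. *ACM EC*, 2012.

S. Chassang. Calibrated incentive contracts. *Econometrica*, 81(5), 2013.

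DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 13.

D. Donoho. One-sided inference about functionals of a density. *Annals of Statistics*, 16(4), 1988.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Volume II. Wiley, 1971.

K. Genin and K. Kelly. The topology of statistical verifiability. *TARK*, 2017.

G. Georgiadis and B. Szentes. Optimal monitoring design. *Econometrica*, 88(5), 2020.

Y. Hu, S. Bates, and M. J. Wainwright. Calibrating mechanisms with delayed evidence. *NeurIPS Workshop on ML×OR*, 2026a.

Y. Hu, M. J. Wainwright, and S. Bates. Buying data of unknown quality: Statistical information procurement auctions. arXiv:2604.08821, 2026b.

M. Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. *Duke Mathematical Journal*, 21, 1954.

L. Le Cam and L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics*, 31, 1960.

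T. Mylovanov and A. Zapechelnyuk. Optimal allocation with ex post verification and limited penalties. *American Economic Review*, 107(9), 2017.

A. Novikov. Martingales, Tauberian theorem, and strategies of gambling. *Theory of Probability and Its Applications*, 41, 1996.

A. Ramdas. A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752, 2026.

C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.

H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41, 1970.

L. Shepp. A first passage problem for the Wiener process. *Annals of Mathematical Statistics*, 38, 1967.

## A Benchmarks without Stability or a Margin

**Utility jumps.** Suppose a prize of value one goes to the highest scalar report, the winner posts a bond of $1+\kappa$, and evidence is $N(e,1)$. Let $b$ be the highest rival report, interior to the type interval. If ties are resolved against the agent, then at any winning report $g(e)=\mathbf 1\{e\le b\}/(1+\kappa)$. This vanishes near $\hat e>b$, so an exact escrow exists. If the agent wins ties, condition (c) fails at $\hat e=b$, and even approximate recovery is impossible there.

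**Nonparametric informativeness.** Let $e$ be the law of an observation in a Polish space. Suppose the benchmark offers a bounded price $\pi(e)\ge0$ to a provider with cost $p\ge0$, and the stake is the price plus a bond $\kappa$. Then

$$g(e)\le[\pi(\hat e)-\pi(e)]_+/\kappa.$$

Condition (c) holds whenever $\pi$ is weakly lower semicontinuous. This includes bounded, continuous, nondecreasing functions of mutual information or of Fisher information for location. Exact recovery is thus possible for Fisher information even though it has no nontrivial nonparametric upper confidence bound [Donoho, 1988].

**No margin.** Without Assumption 1, one further condition is needed.

**Proposition 6.** *Let $g$ be any function into $[0,1]$. An escrow satisfying (3) exists if and only if condition (c) holds and some fixed-sample test $f\in[0,1]$ has $\mathbb E_{\hat e}f>0$ and $\mathbb E_ef\le1-g(e)$ for all $e$.*

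## B Proof

Throughout, $\mathbb P$ and $\mathbb E$ without subscripts refer to $\hat e$, and $V$ is an independent uniform variable on $(0,1)$. The *pass probability* of a stopping time $T$ is $\mathbb P_e(T<\infty)$. The lemmas are proved in Section B.7.

### B.1 Proof of Theorem 1

**Lemma 7.** *For every statistical neighborhood $\mathcal N$ of $\hat e$ and every $a>0$, some stopping time has an exponentially decaying tail under $\hat e$ and pass probability at most $a$ for all $e\notin\mathcal N$.*

*(a) implies (c).* Take $w$ for $\epsilon=\kappa\nu/4$. Since $\Delta(\hat\theta;\hat\theta)\ge\kappa$, we have $\mathbb Ew\ge1-\nu/4$. Choose $K$ so that $f=w\wedge K$ has $\mathbb Ef\ge1-\nu/2$.

Suppose $g(e)>\nu$. Then some type $(p,e)$ has $U^*-U^\circ>\nu\Delta$, and Assumption 1 gives $\Delta\ge\kappa$ for this type. Its expected payoff satisfies $U^*-(1-\mathbb E_ew)\Delta\le U^\circ+\epsilon$. Hence $\mathbb E_ef\le\mathbb E_ew<1-3\nu/4$. It follows that $g\le\nu$ on $\{e:|\mathbb E_ef-\mathbb Ef|<\nu/4\}$.

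*(c) implies (b).* Let $\nu$ be the largest number $2^{-j}$, with $j$ an integer, not exceeding $(1-a)V$. Run the stopping time of Lemma 7 for a neighborhood on which $g\le\nu$. Under $\hat e$ it is finite almost surely.

Fix $e$. The event $(1-a)V<g(e)$ has probability $g(e)/(1-a)$. On this event, $e$ lies outside the chosen neighborhood, so the rule never stops with conditional probability at least $1-a$. This proves (3).

*(b) implies (a).* Take $w=\mathbb P(\tau\le k\mid X_1,\dots,X_k)$, where only the principal's randomization is averaged out. Then $\mathbb E_ew\le1-g(e)$ for all $e$, and $\mathbb Ew\to1$ as $k\to\infty$. ∎

### B.2 Proof of Proposition 2

Let $k_j=\min\{k:s_k\le2^{-j}\}$, which is nondecreasing and tends to infinity. Choose integers $0\le m_0<m_1<\cdots$ with $\sum_l\rho(2^{m_l})\le a$. Let $J$ be the least $j\ge0$ with $\lambda2^{-j}\le(1-a)V$. For $l=0,1,\dots$, release the stake at time $k=k_{J+m_l}$ with probability $\phi_k$, if it has not yet been released.

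Under $\hat e$, we have $\mathbb P(\tau=\infty\mid J)\le\inf_l\alpha_{k_{J+m_l}}=0$. On the event $(1-a)V<g(e)$, Equation (5) gives $\|e-\hat e\|>2^{-J}$. By (6) and a union bound, the conditional pass probability is then at most $a$. Exactness follows as in Section B.1.

Under the additional conditions, take $m_l=m_0+l$. For large $k$, let $j$ be the largest index with $k_j\le k$. Then $s_k>2^{-j-1}$, and

$$\mathbb P(\tau>k)\le\mathbb P(J>j-m_0)+\alpha_{k_j}=\mathcal O(2^{-j})=\mathcal O(s_k).\qquad∎$$

### B.3 Proof of Theorem 3

The upper bound uses two lemmas.

**Lemma 8.** *Let $\psi\le1$ be bounded, let $S_k=\sum_{j\le k}\psi(X_j)$, and let $T=\inf\{k\ge1:S_k\le V\}$. Then $\mathbb P_e(T=\infty)=(\mathbb E_e\psi)_+$ for every $e$. If $\mathbb E\psi=0$, then $C(T)=\sqrt{\mathbb E\psi^2/(2\pi)}$.*

To *concatenate* stopping times, we run them one after another with fresh observations and randomization.

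**Lemma 9.** *Under concatenation, pass probabilities multiply and $C(T_1+T_2)\le C(T_1)+C(T_2)$.*

**Upper bound.** Let $\psi$ be bounded with $\mathbb E\psi=0$, and take a positive integer $m\ge\sup\psi$. Concatenating $m$ copies of Lemma 8 for $\psi/m$ gives a stopping time $T_\psi$ with

$$\mathbb P_e(T_\psi<\infty)\le\exp\{-(\mathbb E_e\psi)_+\},\qquad C(T_\psi)\le\sqrt{\mathbb E\psi^2/(2\pi)}.$$

Let $\dot\ell$ be the score at $\hat e$. For large $K$, put

$$h_K=\dot\ell\,\mathbf 1\{\|\dot\ell\|\le K\},\qquad f=\big(\mathbb E[h_K\dot\ell^\top]\big)^{-1}(h_K-\mathbb Eh_K).$$

The vector $f$ is bounded and centered. Differentiability in quadratic mean gives

$$\mathbb E_{\hat e+\delta}f=\mathbb E[f\dot\ell^\top]\delta+o(\|\delta\|)=\delta+o(\|\delta\|).$$

Also, $\mathbb E[ff^\top]\to I^{-1}$ as $K\to\infty$.

Fix $\eta>0$, and concatenate $T_\psi$ for $\psi=\gamma^\top f$ and for the $2d$ functions $\psi=\pm\eta f_l$. The pass probability at $\hat e+\delta$ is at most

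$$1-(\gamma^\top\delta)_+-\eta\|\delta\|_1+o(\|\delta\|).$$

This is at most $1-g$ on some ball around $\hat e$. Append the stopping time of Lemma 7 for a statistical neighborhood inside that ball. Outside the ball, the pass probability is now at most $a\le1-g$. The resulting escrow is exact, and

$$\sqrt{2\pi}\,C(\tau)\le\sqrt{\mathbb E(\gamma^\top f)^2}+2\eta\sum_l\sqrt{\mathbb Ef_l^2}.$$

Letting $\eta\to0$ and then $K\to\infty$ gives $C^*\le\sigma/\sqrt{2\pi}$.

**Lower bound.** Let $e_t=\hat e+tI^{-1}\gamma/\sigma$. This path has unit Fisher information, and $g(e_t)=\sigma t+o(t)$ as $t\downarrow0$.

**Lemma 10.** *There are numbers $\beta_t=1-t^2/2+o(t^2)$ and $b_t=t^2+o(t^2)$ such that the following holds for all small $t>0$. If $N$ is a stopping time with $\mathbb P(N<\infty)=1$, and $A\subset\{N<\infty\}$ is determined at time $N$, then*

$$\mathbb P_{e_t}(A^c)\le2\,\mathbb P(A^c)+b_t\sum_{k\ge0}\beta_t^k\,\mathbb P(N>k).\tag{8}$$

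Let $\tau$ be exact with $C(\tau)<\infty$. Apply (8) with $N=\tau$ and $A=\{\tau<\infty\}$. Since $\sum_{k\ge1}\beta^kk^{-1/2}\sim\sqrt{\pi/(1-\beta)}$ as $\beta\uparrow1$, we obtain

$$\sigma t+o(t)\le\big(C(\tau)+o(1)\big)\sqrt{2\pi}\,t.$$

Dividing by $t$ and letting $t\downarrow0$ completes the proof. ∎

### B.4 Proof of Theorem 4

Take $\hat e=0$. Using independent Brownian bridges, the principal can interpolate the partial sums to a Brownian motion $W_t$ with drift $e$. Let $\chi$ be the density of $\|Z\|$ for $Z\sim N(0,\mathrm{Id}_d)$, and define $\mathcal Lf=(\chi f')'/\chi+f$. Direct differentiation gives

$$\Big(\partial_t+\tfrac12\nabla_x^2\Big)\Big[\sqrt t\,f\big(\|x\|/\sqrt t\big)\Big]=\frac{(\mathcal Lf)(\|x\|/\sqrt t)}{2\sqrt t}.\tag{9}$$

**Step 1: the constant.** We use the following properties of Tricomi's function $\Psi(\alpha,b,x)$ [DLMF, Sections 13.2–13.4]. It solves $x\Psi''+(b-x)\Psi'=\alpha\Psi$, is asymptotic to $x^{-\alpha}$ at infinity, and has derivative $-\alpha\Psi(\alpha+1,b+1,x)$. For $\alpha>0$,

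$$\Psi(\alpha,b,x)=\frac1{\Gamma(\alpha)}\int_0^\infty\exp(-xt)\,t^{\alpha-1}(1+t)^{b-\alpha-1}\,dt.$$

Consequently $u(y)=\sqrt2\,\Psi(-1/2,d/2,y^2/2)$ satisfies

$$\mathcal Lu=0,\qquad u(y)\sim y\ \text{ as }y\to\infty,\qquad u'(y)=\mathbb E\big[(1+\zeta^2/y^2)^{(d-1)/2}\big].$$

For $d=1$ we have $u(y)=y$, and we set $z=0$. For $d\ge2$, the derivative $u'$ is positive and not integrable at zero, so $u$ has a unique zero $z>0$. In both cases $0<u'\le q:=u'(z)$ on $[z,\infty)$.

The function maximized in (7) is $\chi u'$. Since $(\chi u')'=-\chi u$, its unique maximizer is $z_d=z$, and

$$c_d=\int_z^\infty u\chi=\mathbb E\,u_+(\|Z\|).\tag{10}$$

Let $Y$ be chi-squared with $d+1$ degrees of freedom. Changing variables to $y^2+\zeta^2$ in (7) gives

$$\chi(y)u'(y)=\sqrt{2/\pi}\ \mathbb E\|Z\|\ \mathbb E\big[(Y-y^2)^{-1/2};\,Y>y^2\big].$$

The density of $Y$ is uniformly $\mathcal O(d^{-1/2})$. Splitting at $Y-y^2=\sqrt d$ shows that the last expectation is $\mathcal O(d^{-1/4})$, uniformly in $y$. At $y^2=d$ it is at least $d^{-1/4}\,\mathbb P(d<Y<d+\sqrt d)$, and this probability is bounded below by the central limit theorem. Since $\mathbb E\|Z\|\asymp\sqrt d$, we get $c_d\asymp d^{1/4}$.

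**Step 2: upper bound.** Fix $K>0$ and define a rule $T$ as follows. At time one, continue with probability $\min\{u_+(\|W_1\|)/K,1\}$, and otherwise stop. After continuing, stop at the first $t\ge1$ with $\|W_t\|\le z\sqrt t$.

Under drift $\delta$, the time inversion $B_s=sW_{1/s}$ is a driftless Brownian motion started at $\delta$. The boundary becomes $\|B_s\|=z\sqrt s$. By (9), the process $\sqrt s\,u(\|B_s\|/\sqrt s)$, started above this boundary and stopped on reaching it, is a local martingale. Its quadratic variation grows at rate at most $q^2$, so it is a martingale.

For $\delta=0$, apply this on $[1/t,1]$, conditionally on $B_{1/t}$, and use (10). For $t\ge1$,

$$\mathbb P(T>t)\le\frac1K\,\mathbb E\big[u(\|B_1\|);\ \|B_s\|>z\sqrt s\text{ on }[1/t,1]\big]=\frac{c_d}{K\sqrt t}.\tag{11}$$

For $\delta\ne0$, let $M$ be the stopped martingale on $[0,1]$. It starts continuously at $\|\delta\|$ because $u(y)\sim y$, and

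$$\mathbb P_\delta(T=\infty)=\mathbb E_\delta[M_1\wedge K]/K.$$

Write $M$ as a time-changed Brownian motion. Then $\langle M\rangle_1\le q^2\wedge R$, where $R$ is the hitting time of zero by a one-dimensional Brownian motion started at $\|\delta\|$. The reflection principle gives $\mathbb P_\delta(R>s)\le\|\delta\|/\sqrt s$. Hence $\mathbb E_\delta M_1^2\le\|\delta\|^2+2q\|\delta\|$. Since $x\wedge K\ge x-x^2/K$ for $x\ge0$,

$$\mathbb P_\delta(T=\infty)\ge\frac{\|\delta\|}K\Big(1-\frac{2q+\|\delta\|}K\Big).\tag{12}$$

Given $\eta>0$, choose $K$ with $(1+\eta)(1-2q/K)>1$, and set $\sqrt n=(1+\eta)\lambda K$. Apply $T$ to $W_{nt}/\sqrt n$, which has drift $\sqrt n\,\delta$, and stop after $\lceil nT\rceil$ observations. By (11), the delay constant is at most $(1+\eta)\lambda c_d$. By (12), the probability of never stopping is at least $g$ on a ball around zero.

That ball contains a statistical neighborhood, as one sees by taking $f_l(x)=\mathbf 1\{x_l>0\}$ in (4). Appending Lemma 7 makes the escrow exact without increasing its delay constant. Letting $\eta\to0$ gives $C^*\le\lambda c_d$.

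**Step 3: lower bound.** Suppose $g(\delta)=\lambda\|\delta\|+o(\|\delta\|)$, and let $\tau$ be exact with $C(\tau)<\infty$. Set $h=0$ on $[0,z]$, and for $y>z$ set

$$h(y)=u(y)\int_z^y\frac{G(r)}{\chi(r)u(r)^2}\,dr,\qquad G(r)=\int_z^ru\chi.$$

Then $h\ge0$, and $h(y)\sim(y-z)^2/2$ as $y\downarrow z$. Differentiating the identity $\chi(uh'-hu')=G$ shows that $\mathcal Lh=1$ on $(z,\infty)$. Thus $h$ is continuously differentiable with a locally Lipschitz derivative, and $\mathcal Lh\le1$ almost everywhere. By (10) and l'Hôpital's rule,

$$h(y)\chi(y)\sim c_d/y^2\qquad\text{as }y\to\infty.\tag{13}$$

Let $H_t=\sqrt t\,h(\|W_t\|/\sqrt t)\ge0$. By (13), $\mathbb EH_1<\infty$. Itô's formula and (9), followed by localization and Fatou's lemma, give

$$\mathbb E[H_{k+1}\mid\mathcal F_k]\le H_k+\frac1{2\sqrt k},$$

where $\mathcal F_k$ is the principal's information at time $k$. Multiplying by $\mathbf 1\{\tau>k\}$ and iterating,

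$$\mathbb E[H_k;\tau>k]\le\mathbb EH_1+\sum_{j=1}^{k-1}\frac{\mathbb P(\tau>j)}{2\sqrt j}\le\Big(\frac{C(\tau)}2+o(1)\Big)\log k.\tag{14}$$

We compare $H_k$ with a mixture of lies at all scales. Let $\mu$ be the rotation-invariant probability measure on $\mathbb R^d$ with radial density $r^{-2}$ on $[1,\infty)$, and let $\varphi$ be the standard Gaussian density. Draw $x\sim\mu$ and use drift $x/\sqrt k$. The likelihood ratio of the first $k$ observations is then $\Lambda(W_k/\sqrt k)$, where $\Lambda=(\mu*\varphi)/\varphi$.

Outside the unit ball, the density of $\mu$ is proportional to $\|x\|^{-d-1}$, and Gaussian convolution preserves this tail. Hence $\Lambda(y)\sim1/(\|y\|^2\chi(\|y\|))$ as $\|y\|\to\infty$. By (13) and continuity, for each $\eta\in(0,1)$ there is $K_\eta<\infty$ with

$$\Lambda(y)\le\frac{1+\eta}{c_d}\,h(\|y\|)+K_\eta\qquad\text{for all }y.$$

Choose $r_\eta>0$ so that $g(\delta)\ge(1-\eta)\lambda\|\delta\|$ for $\|\delta\|\le r_\eta$. For large $k$, exactness gives

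$$(1-\eta)\lambda\log(r_\eta\sqrt k)\le\sqrt k\int\mathbb P_{x/\sqrt k}(\tau>k)\,\mu(dx)\le\frac{1+\eta}{c_d}\,\mathbb E[H_k;\tau>k]+K_\eta\sqrt k\,\mathbb P(\tau>k).$$

The last term is bounded. Insert (14), divide by $\log k$, and let $k\to\infty$ and then $\eta\to0$. This yields $C(\tau)\ge\lambda c_d$. ∎

### B.5 Proof of Corollary 5

By Theorem 3, some exact escrow has $\mathbb P(\tau>j)\le K/\sqrt j$ for all $j\ge1$. Take $N=\tau\wedge m$ and $A=\{\tau\le m\}$. Then $\mathbb P_e(A^c)\ge g(e)$ for all $e$, while $\mathbb P(A^c)\le K/\sqrt m$ and $\mathbb EN\le1+2K\sqrt m$. Choosing $m=\lfloor(k-1)^2/(4K^2)\rfloor$ proves the upper bound.

If a verifier has error $\epsilon$ and $\mathbb EN\le k$, then (8) gives $g(e_t)\le3\epsilon+b_tk$. Taking $t=\sigma/(2k)$ yields $\epsilon\ge(\sigma^2/12+o(1))/k$.

For Gaussian evidence and $N\le k$, take $t=1/\sqrt{k\log k}$. The likelihood ratio of $e_t$ is $\exp(t\sqrt k\,\xi-t^2k/2)$, where $\xi$ is $N(0,1)$ under $\hat e$ and $N(t\sqrt k,1)$ under $e_t$. The ratio is below $8$ unless $\xi>2\sqrt{\log k}$, an event of probability $o(1/k)$ under $e_t$. Hence $g(e_t)-\epsilon\le8\epsilon+o(1/k)$, so $\epsilon=\Omega(t)$. ∎

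### B.6 Proof of Proposition 6

Given an exact escrow, let $f$ be its conditional probability of stopping by time $k$. Then $\mathbb E_ef\le1-g(e)$, and $\mathbb Ef\to1$ as $k\to\infty$. Once $\mathbb Ef>1-\nu/2$, we have $g\le\nu$ on $\{e:|\mathbb E_ef-\mathbb Ef|<\nu/2\}$. Both conditions are therefore necessary.

Conversely, let $b=\mathbb Ef$. Apply Lemma 8 to $\psi=1-f/b$ on disjoint blocks, and concatenate two copies. The honest type passes almost surely. Type $e$ passes with probability at most $(1-g(e))^2/b^2$, which is at most $1-g(e)$ when $g(e)\ge1-b^2$. The remaining types are covered by appending the escrow of Section B.1 for $\min\{g,1-a\}$, with $a=b^2/2$. ∎

### B.7 Proof of Lemmas 7–10

**Lemma 7.** Write $\mathcal N$ as in (4), with all $f_l$ defined on blocks of a common length. Average each $f_l$ over the first $j$ disjoint blocks. Stop at the first $j\ge j_0$ at which every average is within $\eta/2$ of $\mathbb Ef_l$.

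Hoeffding's inequality gives a constant $c>0$ with two properties. Under $\hat e$, the condition fails at block $j$ with probability at most $2r\exp(-cj)$. Under any $e\notin\mathcal N$, it holds at block $j$ with probability at most $2\exp(-cj)$. Choose $j_0$ so that the latter bounds sum to at most $a$. ∎

**Lemma 8.** Let $m_k=\min_{0\le j\le k}S_j$ and $m_k'=\min_{1\le j\le k}S_j$, with $S_0=0$. For integrable i.i.d. increments, the identity of Kac [1954] states that

$$\mathbb E_em_k=-\sum_{j=1}^k\frac{\mathbb E_e(-S_j)_+}j.$$

We have $(m_k')_+=m_k'-m_k$ and $\mathbb E_em_k'=\mathbb E_e\psi+\mathbb E_em_{k-1}$. Since $m_k'\le S_1\le1$,

$$\mathbb P_e(T>k)=\mathbb E_e(m_k')_+=\mathbb E_e\psi+\frac{\mathbb E_e(-S_k)_+}k=\frac{\mathbb E_e(S_k)_+}k.$$

The law of large numbers gives the first claim. The central limit theorem gives the second, because $S_k/\sqrt k$ is bounded in $L^2$ when $\mathbb E\psi=0$. ∎

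**Lemma 9.** Observations after a finite stopping time are i.i.d. and independent of the past, so pass probabilities multiply. For $\eta\in(0,1)$,

$$\mathbb P(T_1+T_2>k)\le\sum_{l=1}^2\mathbb P\big(T_l>(1-\eta)k\big)+\mathbb P(T_1>\eta k)\,\mathbb P(T_2>\eta k).$$

When both delay constants are finite, the product is $\mathcal O(1/k)$. Multiply by $\sqrt k$, let $k\to\infty$, and then let $\eta\to0$. ∎

**Lemma 10.** Let $\ell$ be the density, with respect to $P_{\hat e}$, of the absolutely continuous part of $P_{e_t}$. Differentiability in quadratic mean gives $\mathbb E\ell=1-o(t^2)$ and $(\sqrt\ell-1)/t\to s/2$ in $L^2$, where $\mathbb Es^2=1$.

Put $D=\{\ell\ge1/4\}$. By uniform integrability,

$$\mathbb P(D^c)\le4\,\mathbb E[(\sqrt\ell-1)^2;D^c]=o(t^2).$$

Hence $\mathbb E[2-\ell;D]=1+o(t^2)$. Now use the identity

$$1/\ell=2-\ell+(\sqrt\ell-1)^2(1+\ell^{-1/2})^2.$$

The factor $(1+\ell^{-1/2})^2\mathbf 1_D$ is at most $9$ and tends to $4$ in probability. Therefore

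$$c:=\mathbb E[\ell^{-1};D]=1+t^2+o(t^2).$$

Set $\beta_t=c^{-1/2}$ and $b_t=2(1-\beta_t\mathbb P(D))$. These have the stated expansions, and $\beta_t<1$ for small $t$.

Let $L_k$ and $L_k'$ be the products of $\ell$ and of $\mathbf 1_D/(c\ell)$ over the first $k$ observations. The second factor is a probability density, so $\mathbb EL_N'\le1$. Also, $\mathbb E[L_N;A]\le\mathbb P_{e_t}(A)$. Put

$$Q_k=\sqrt{L_kL_k'}=\prod_{j\le k}\beta_t\mathbf 1_D(X_j)\in[0,1].$$

The Cauchy–Schwarz inequality gives $\mathbb E[Q_N;A]\le\sqrt{\mathbb P_{e_t}(A)}$. Thus

$$\tfrac12\,\mathbb P_{e_t}(A^c)\le1-\sqrt{\mathbb P_{e_t}(A)}\le\mathbb P(A^c)+1-\mathbb EQ_N.$$

Finally, telescoping and independence give

$$1-\mathbb EQ_N=\frac{b_t}2\sum_{k\ge0}\mathbb E[Q_k;N>k]\le\frac{b_t}2\sum_{k\ge0}\beta_t^k\,\mathbb P(N>k).$$

Combining the last two displays proves (8). ∎
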